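# A Short Lyapunov Proof of the Pan–Liu Theorem on Fully Asynchronous Newton Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pan and Liu stated an R-linear rate for asynchronous Newton tracking with a small stepsize. The setting is a strongly convex objective with Lipschitz local gradients, a strongly connected digraph, and bounded delays and activation gaps. The Hessian estimates are assumed to be eventually close to the Hessian at the optimum and, after damping, uniformly positive definite. We give a short, self-contained proof in this setting, for variables of any dimension. One discounted sum of past steps bounds all network errors, and adding it to the objective gap gives a Lyapunov function that eventually contracts at every iteration. No gain matrix or small-gain theorem is needed. For small stepsizes, our decay factor implies that of Pan and Liu.**

## I. INTRODUCTION

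Suppose that $n$ agents, linked by a directed graph and sharing no clock, seek

$$x^*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. In the Newton tracking method of Pan and Liu [1], each agent estimates the global gradient and Hessian from delayed messages and takes a damped Newton step. Their main result [1, Theorem 3.2] gives an explicit R-linear rate for small stepsizes, under a local condition on the Hessian estimates.

Their argument follows Tian, Sun and Scutari [3]. It relates four error sequences through five inequalities, passes to weighted supremum norms, and applies a small-gain theorem by examining the characteristic polynomial of a $4\times4$ matrix. The supporting lemmas are imported from [3]. We show that one auxiliary scalar sequence and the descent lemma are enough.

**Earlier Convergence Proofs.** Linear rates for gradient tracking on changing or asynchronous networks are usually obtained from coupled error inequalities. These are resolved by a small-gain argument [2]–[4] or a spectral radius bound [5], [6]. The analysis in [7] builds a Lyapunov function but returns to the small-gain theorem for the linear rate. Bof et al. [8] prove local exponential stability of a Newton scheme with packet losses by separating time scales. The closest one-step analysis we know is that of Alghunaim [9], who measures consensus and tracking errors in a specially constructed time-varying norm. It requires doubly stochastic matrices and has no preconditioner, so it does not cover the present recursion.

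Our proof borrows three ideas. Adding weighted past steps to a Lyapunov function comes from asynchronous coordinate and fixed-point methods [10]–[12]. The weighted average of the iterates and the unrolling of the two mixing recursions are as in [2], [3]. The contraction estimate for stochastic matrices is classical [13], and we include its proof.

### A. Major Contribution

Under Assumptions 2.1–2.4 and 3.1 below, and for sufficiently small stepsize $\alpha$, we obtain the following.

- A single scalar $E_k$, defined by a one-line recursion, bounds both the consensus error and the tracking error. Neither error needs a recursion of its own.
- The objective gap plus $E_k^2$ eventually contracts at every iteration. This proves the theorem of [1] for every $d$, whereas the argument in [1] is written for $d=1$.
- The decay factor is $1-\beta\alpha+c\alpha^2$, with $\beta$ explicit and independent of the gradient Lipschitz constant. It implies the factor in [1].

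### B. Notation

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $[n]=\{1,\dots,n\}$. Bold letters stack $N$ vectors of $\mathbb R^d$, on which $N\times N$ matrices and row vectors act blockwise. We write $A^{k:l}=A^{k-1}\cdots A^l$ for $k>l$ and $A^{l:l}=I$, and likewise for $B$. Finally, $H^*=\nabla^2F(x^*)$.

### C. Organization

Section II gives the assumptions and the recursion. Section III states and proves the theorem. Section IV tests the decay factor on an example, and Section V concludes.

## II. PROBLEM SETTING AND ALGORITHM

### A. Problem Setting

Agent $j$ can send to agent $i$ when $(j,i)$ is an edge of $\mathcal G=([n],\mathcal E)$. The counter $k$ advances whenever some agent is activated.

*Assumption 2.1:* $\mathcal G$ is strongly connected.

*Assumption 2.2:* $F$ is $\mu$-strongly convex, with $\mu>0$.

*Assumption 2.3:* Every $f_i$ is twice differentiable and has an $L_1$-Lipschitz gradient.

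*Assumption 2.4:* For some integer $b\ge1$, every agent is activated in any $b$ consecutive iterations, and every message is used within $b$ iterations of being sent.

Only the delay bound is listed in [1]. The activation bound is a standing hypothesis of [2], whose matrices [1] adopts; see [2, Assumptions 2–3 and Lemma 1]. The Lipschitz continuity of the Hessians, also assumed in [1], is not needed here.

### B. Newton Tracking on the Augmented Graph

Delays are represented by virtual nodes [2]. There are $N=n(b+1)$ nodes, and the first $n$ are the agents. Let $\nabla^k$ stack $\nabla f_1(x_1^k),\dots,\nabla f_n(x_n^k)$ followed by zero blocks. The recursion studied in [1, (8)] is

$$\begin{aligned}\mathbf x^{k+1}&=A^k(\mathbf x^k-\alpha P^k\mathbf y^k),\\ \mathbf y^{k+1}&=B^k\mathbf y^k+\nabla^{k+1}-\nabla^k,\qquad \mathbf y^0=\nabla^0.\end{aligned}\tag{2}$$

The matrix $P^k$ is block diagonal. Its block $P_v^k$ is $(H_v^k+MI)^{-1}$ for $v\in S_k$ and zero otherwise. Here $H_v^k$ is the symmetric Hessian estimate at node $v$, and $M>0$ is the damping. The set $S_k$ of stepping nodes is arbitrary, provided it contains an agent. This covers both $S_k=[N]$, as printed in [1], and the set of activated agents. We assume throughout that the inverses in (2) exist.

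The mixing matrices act as follows.

- Under $A^k$, an idle agent keeps its value, and an activated agent averages its own value with the delayed values in its buffer. Each agent feeds a line of $b$ virtual nodes, each of which copies its predecessor.
- Under $B^k$, an idle agent keeps its mass, and a sending agent splits it equally among itself and its out-neighbors. Each share enters a line of $b$ virtual nodes leading to its recipient, at the position given by its delay, and advances one place per iteration.

We use only three consequences of this description. With $w=1/N\le1/2$ and $T=3b$, the following hold for every $k$.

**(W1)** $A^k$ is row stochastic and $B^k$ is column stochastic. Their positive entries are at least $w$, and $A^k_{ii},B^k_{ii}>0$ for $i\in[n]$.

**(W2)** If $(j,i)\in\mathcal E$, then the $(i,j)$ entries of $A^{k+T:k}$ and $B^{k+T:k}$ are positive.

**(W3)** Every row of $A^{k+T:k}$ has a positive entry in an agent's column. Every column of $B^{k+T:k}$ has a positive entry in an agent's row.

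Property (W1) holds because no average or split has more than $N$ terms, and each includes the agent itself. For (W2), agent $j$ sends within $b$ iterations and agent $i$ uses the message within $b$ more. Both agents retain a positive share of their state at every step. Property (W3) holds because every line is flushed in $b$ iterations.

Summing the blocks of the second equation in (2) gives

$$\mathbf 1^\top\mathbf y^k=\sum_{i=1}^n\nabla f_i(x_i^k)\qquad\text{for all }k.\tag{3}$$

## III. CONVERGENCE ANALYSIS

As in [1], the Hessian estimates enter only through a local condition.

*Assumption 3.1:* There are $r\ge0$, $M_1>0$ and $N_1$ such that, for $k\ge N_1$,

$$\|H_i^k-H^*\|_F\le r\quad(i\in[n]),\qquad H_v^k+MI\succeq M_1I\quad(v\in S_k).\tag{4}$$

The first condition is [1, Assumption 3.1]. The second spells out the constant $M_1$, which [1] uses without a definition, and it follows from the first when $r$ is small. For agents, $r<\mu+M$ gives $M_1=\mu+M-r$. A virtual node holds a nonnegative combination of recent agent estimates. Hence if $r\le\mu$, then $M_1=M$ works at all nodes once $N_1$ is increased by $b$.

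*Theorem 3.2:* Let Assumptions 2.1–2.4 hold. Let $\eta$ be the network constant of Proposition 3.4 below, for instance $\eta=w^{nT}$, and put

$$\beta=\frac{n\eta^2\mu}{\mu+M+r}.\tag{5}$$

There are $\bar\alpha\in(0,1)$ and $c>0$, depending only on the network constants and on $\mu,L_1,M,M_1,r$, with the following property. If $0<\alpha\le\bar\alpha$, every trajectory of (2) satisfying Assumption 3.1 obeys

$$\|\mathbf x^k-\mathbf 1\otimes x^*\|\le C\lambda^k,\qquad \lambda=1-\beta\alpha+c\alpha^2\in(0,1),\tag{6}$$

where $C$ may depend on $\alpha$ and on the trajectory, but not on $k$.

*Remark 3.3:* The factor in [1, (20)] has the form

$$\lambda'=\max\Big\{\rho+\sqrt{J(1+1/\epsilon)\alpha},\ \ 1-\alpha\big(\eta^2(1-\delta)-\epsilon\big)\Big\}.\tag{7}$$

Here $\rho<1$ and $\eta$ are mixing constants as in Proposition 3.4, $J>0$ is a constant, $\delta>0$ is arbitrarily small, and $\epsilon>0$ is to be chosen suitably. Given any $\delta\in(0,1)$, choose any $\epsilon$ with

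$$\max\{0,\ \eta^2(1-\delta)-\beta\}<\epsilon<\eta^2(1-\delta).$$

Then $\beta>\eta^2(1-\delta)-\epsilon>0$, so $\lambda\le\lambda'<1$ after decreasing $\bar\alpha$. Thus Theorem 3.2 implies [1, Theorem 3.2]. If $M+r\le(n-1)\mu$, or if $\delta\ge(M+r)/(\mu+M+r)$, then $\epsilon$ may be arbitrarily small. Section IV shows that some restriction on $\epsilon$ is necessary in general.

*Proof of Theorem 3.2:* Step I is the classical mixing estimate. Step II bounds the network errors by one scalar, and Step III applies the descent lemma.

### A. Step I

*Proposition 3.4:* Under Assumption 2.1 and (W1)–(W3), there are $C_0>0$, $\rho\in(0,1)$, $\eta\in(0,1]$ and stochastic vectors $\psi^k,\xi^k\in\mathbb R^N$ such that, for $0\le l\le k$,

$$\|A^{k:l}-\mathbf 1(\psi^l)^\top\|\le C_0\rho^{k-l},\qquad \|B^{k:l}-\xi^k\mathbf 1^\top\|\le C_0\rho^{k-l}.\tag{8}$$

Moreover, $(\psi^{k+1})^\top A^k=(\psi^k)^\top$ for all $k$, and $\psi_i^k,\xi_i^k\ge\eta$ for all $i\in[n]$ and all large $k$.

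*Proof:* Put $K=nT$, $\eta=w^K$ and $\rho=(1-\eta)^{1/K}$. Any two agents are joined by a path of at most $n-1$ edges. By (W1) and (W2), all agent-to-agent entries of a product of $(n-1)T$ consecutive matrices are therefore positive. Append $T$ further factors, later ones for $A$ and earlier ones for $B$, and use (W3). Since a positive entry of a product of $K$ factors is at least $w^K$,

$$[A^{k+K:k}]_{vi}\ge\eta,\qquad [B^{k+K:k}]_{iv}\ge\eta\qquad(i\in[n],\ v\in[N]).\tag{9}$$

A row-stochastic matrix $R$ does not increase the spread $\max_vz_v-\min_vz_v$ of a vector $z$. If the first column of $R$ is at least $\eta$, then $R$ shrinks the spread by the factor $1-\eta$. Indeed, each entry of $Rz$ is then $\eta z_1$ plus $1-\eta$ times a convex combination of the entries of $z$. Apply this to unit vectors, using (9) and transposing in the case of $B$. Any two rows of $A^{k:l}$, and any two columns of $B^{k:l}$, then differ entrywise by at most

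$$(1-\eta)^{\lfloor (k-l)/K\rfloor}\le2\rho^{k-l}.$$

As $k$ grows, the convex hulls of the rows of $A^{k:l}$ are nested and shrink to a point, which we call $\psi^l$. Let $\xi^k$ be the first column of $B^{k:0}$. Then $\xi^k=B^{k:l}\xi^l$ lies in the convex hull of the columns of $B^{k:l}$. This proves (8) with $C_0=2N$. By (9), it also gives $\psi_i^k\ge\eta$ for all $k$ and $\xi_i^k\ge\eta$ for $k\ge K$. Letting $m\to\infty$ in $A^{m:k}=A^{m:k+1}A^k$ gives the identity for $\psi$. ∎

The rest of the proof works for any constants and vectors with the stated properties.

### B. Step II

Choose a time after which (4) and the bounds $\psi_i^k,\xi_i^k\ge\eta$ hold, and relabel it as time $0$. Of the initialization we keep only (3). From now on, $O(t)$ denotes a quantity of norm at most $t$ times a constant that depends only on $N,C_0,\rho,L_1,M_1$. In particular, the constant is independent of $\alpha$, $k$ and the trajectory.

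Define $\bar x^k=(\psi^k)^\top\mathbf x^k$ and $g^k=\nabla F(\bar x^k)$, and define $E_k\ge0$ by

$$E_0=\|\mathbf x^0\|+\|\mathbf y^0\|,\qquad E_{k+1}^2=\rho E_k^2+\alpha^2\|\mathbf y^k\|^2.\tag{10}$$

Then $\alpha\|\mathbf y^k\|\le E_{k+1}$, and $E_l\le\rho^{-(k-l)/2}E_k$ for $l\le k$. Hence

$$\sum_{l=0}^k\rho^{k-l}E_l\le\frac{E_k}{1-\sqrt\rho}.\tag{11}$$

So a mixing recursion with inputs $O(E_l)$ has error $O(E_k)$. We use this fact twice.

*Proposition 3.5:* For all $k\ge0$,

$$\mathbf x^k=\mathbf 1\otimes\bar x^k+O(E_k),\qquad \mathbf y^k=n\,\xi^k\otimes g^k+O(E_k).\tag{12}$$

*Proof:* Put $\mathbf p^0=\mathbf x^0$ and $\mathbf p^{l+1}=-\alpha A^lP^l\mathbf y^l$. Since $\|P^l\|\le1/M_1$, we have $\mathbf p^l=O(E_l)$. Unrolling (2) gives

$$\mathbf x^k=\sum_{l=0}^kA^{k:l}\mathbf p^l,\qquad \bar x^k=\sum_{l=0}^k(\psi^l)^\top\mathbf p^l.$$

The first claim now follows from (8) and (11).

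For $k\ge1$ we have $\bar x^k-\bar x^{k-1}=(\psi^k)^\top\mathbf p^k=O(E_k)$ and $E_{k-1}=O(E_k)$. The first claim therefore gives $\mathbf x^k-\mathbf x^{k-1}=O(E_k)$. Put $\mathbf q^0=\mathbf y^0$ and $\mathbf q^l=\nabla^l-\nabla^{l-1}$ for $l\ge1$. The gradients are Lipschitz, so $\mathbf q^l=O(E_l)$. By (8) and (11) again,

$$\mathbf y^k=\sum_{l=0}^kB^{k:l}\mathbf q^l=\xi^k\otimes\sum_{l=0}^k\mathbf 1^\top\mathbf q^l+O(E_k).$$

The last sum equals $\mathbf 1^\top\mathbf y^k$. By (3) and the first claim, this is $ng^k+O(E_k)$. ∎

### C. Step III

By (2) and (12), the average takes a perturbed, preconditioned gradient step:

$$\bar x^{k+1}=\bar x^k-\alpha Q_kg^k+O(\alpha E_k),\qquad Q_k:=n\sum_{v=1}^N\psi_v^k\xi_v^kP_v^k.\tag{13}$$

Every $P_v^k$ is positive semidefinite, and $\|Q_k\|\le n/M_1$. For an agent $i\in S_k$, condition (4) and $H^*\succeq\mu I$ give

$$0\prec H_i^k+MI\preceq H^*+(M+r)I\preceq\frac{\mu+M+r}{\mu}H^*.$$

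Inverting, and keeping only this agent's term in $Q_k$, we obtain

$$Q_k\succeq\beta(H^*)^{-1}.\tag{14}$$

Let $\Delta_k=F(\bar x^k)-F(x^*)$. Our Lyapunov function is

$$V_k=\Delta_k+E_k^2.$$

We use the standard inequalities $\mu^2\|\bar x^k-x^*\|^2\le2\mu\Delta_k\le\|g^k\|^2\le2L_1\Delta_k$ and the descent lemma $F(x+h)\le F(x)+\nabla F(x)^\top h+\frac{L_1}{2}\|h\|^2$ [14]. Applying the descent lemma to (13), and inserting (12) into (10), gives

$$\begin{aligned}\Delta_{k+1}&\le\Delta_k-\alpha(g^k)^\top Q_kg^k+O\big(\alpha\|g^k\|E_k+\alpha^2\|g^k\|^2+\alpha^2E_k^2\big),\\ E_{k+1}^2&\le\rho E_k^2+O\big(\alpha^2\|g^k\|^2+\alpha^2E_k^2\big).\end{aligned}$$

Add these two inequalities. By Young's inequality, the cross term is at most $\frac{1-\rho}{4}E_k^2+O(\alpha^2\|g^k\|^2)$. For small $\alpha$, the terms $O(\alpha^2E_k^2)$ total at most $\frac{1-\rho}{4}E_k^2$. Using (14) and $\|g^k\|^2\le2L_1\Delta_k$, we find a constant $c>0$ such that

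$$V_{k+1}\le\big(1-2\alpha\beta\kappa_k+c\alpha^2\big)\Delta_k+\frac{1+\rho}{2}E_k^2,\qquad \kappa_k:=\frac{(g^k)^\top(H^*)^{-1}g^k}{2\Delta_k},\tag{15}$$

where $\kappa_k:=1$ if $\bar x^k=x^*$. Fix $\bar\alpha<1$ so small that (15) holds for $\alpha\le\bar\alpha$, and that

$$c\bar\alpha\le\frac{\beta\mu}{2L_1},\qquad 4\beta\bar\alpha\le1-\rho.$$

Since $\mu\le L_1$, these conditions give $\lambda\in(0,1)$.

Because $H^*\preceq L_1I$, we always have $\kappa_k\ge\mu/L_1$. Both coefficients in (15) are therefore at most a constant smaller than $1$. Hence $V_k\to0$ and $\bar x^k\to x^*$.

With $e^k=\bar x^k-x^*$, Taylor expansion at $x^*$ shows that the numerator and denominator of $\kappa_k$ both equal $(e^k)^\top H^*e^k+o(\|e^k\|^2)$. Thus $\kappa_k\to1$. For all large $k$, both coefficients in (15) are then at most

$$1-2\alpha\beta+2c\alpha^2\le\lambda^2,$$

so $V_{k+1}\le\lambda^2V_k$. Finally, (12) gives

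$$\|\mathbf x^k-\mathbf 1\otimes x^*\|\le\sqrt{2N\Delta_k/\mu}+O(E_k),$$

which is at most a constant times $\sqrt{V_k}$. This proves (6). ∎

## IV. AN EXAMPLE

Take one agent, no virtual nodes, and $f_1(x)=\mu x^2/2$. Then $A^k=B^k=1$, $y^k=\mu x^k$ and $H^k=\mu$, so $r=0$ and

$$x^{k+1}=\Big(1-\frac{\alpha\mu}{\mu+M}\Big)x^k.$$

Proposition 3.4 holds with $\eta=1$, so the coefficient $\beta=\mu/(\mu+M)$ in (5) is exact here.

For any $\eta\in(0,1]$ and $x^0\ne0$, the factor (7) can be valid for all small $\alpha$ only if $\eta^2(1-\delta)-\epsilon\le\mu/(\mu+M)$. When $M$ is large, $\delta$ and $\epsilon$ therefore cannot both be small. The choice of $\epsilon$ in [1] must take the damping into account, as the choice in Remark 3.3 does.

## V. CONCLUSIONS

Under Assumptions 2.1–2.4 and 3.1, the small-stepsize linear rate of recursion (2) follows from the single inequality (15). The simplification comes from charging both network errors to the discounted steps that caused them. As in [1], the condition on the Hessian estimates is a hypothesis, and we have not derived it from the Hessian update. We have also made no attempt to optimize $\bar\alpha$ or $c$.
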